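# The Value of a Large Margin for Tracking Without Labels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kivinen, Smola, and Williamson asked what a large margin contributes to tracking a drifting classifier, and obtained the same mistake bound with and without one. We show that a margin can stand in for feedback, and we determine for how long. Examples are drawn independently from a population in the unit ball of a feature space. Its members keep their labels and move by at most $\delta$ per step. At each time, all but a fraction $\alpha$ are separable with margin $\gamma$. When the last $\Lambda$ labels are missing, the minimax error is $\min\{1,(1+\Lambda\delta/\gamma)(\alpha+\delta/\gamma^3)\}$, up to factors polylogarithmic in $1/\delta$. The upper bound holds for every kernel, and the lower bound for the linear kernel.**

**On separable data, a margin thus extends the time that can be bridged without labels from about $\gamma/\delta$ to about $\gamma^4/\delta^2$. Our error bound grows linearly with time, whereas the error of self-training can grow exponentially. The algorithm runs in polynomial time for fixed $\gamma$, but its cost is exponential in $\gamma^{-2}$. Assuming that continuous learning with errors is hard, we prove that no learner with running time polynomial in $1/\gamma$ can bridge even $\gamma^{1-\theta}/\delta$ steps, for any fixed $\theta>0$, when $\delta\le\gamma$ is a fixed power of $\gamma$.**

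***Index Terms*—Computational hardness, delayed feedback, gradual domain adaptation, large margin classifiers, minimax rates, reproducing kernel Hilbert spaces, self-training, tracking.**

## I. Introduction

Kivinen, Smola, and Williamson [1] analyzed kernel gradient descent against a moving target in order to find out what is gained by keeping a large margin. Their Theorem 3 gives one mistake bound for both a zero and a positive margin. In their protocol, every label arrives immediately.

Margins matter much more when labels are late or absent. If the classes are separated by a gap and move slowly, then yesterday's classifier still labels today's data, and today's data show where the gap has gone. Decision-directed equalizers [2] and gradual self-training [3] rest on this idea.

### A. Challenges for Tracking Without Labels

First, errors feed back. A learner that retrains on its own predictions can multiply its error by a constant at every stage, even with unlimited unlabeled data [3].

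Second, it is not obvious that errors must accumulate at all. On separable data, one observation linking a doubtful cluster to a known one can repair many earlier losses. A lower bound has to suppress every such link.

Third, locating a gap in unlabeled data is a nonconvex problem. One might hope that it becomes easy when the learner starts with a good classifier and the data move slowly.

We resolve these questions for independent examples from a slowly moving population, with no assumption on the shape of the classes beyond the margin. Linear growth of the error is achievable and, up to logarithms, unavoidable. Under a standard lattice assumption, it is not achievable in time polynomial in $1/\gamma$. For separable data and $\delta=\gamma^a$ with fixed $a>3$, the results are as follows.

| Learners | Longest time without labels at small error |
|---|---|
| Those that use only labeled examples | of order $\gamma/\delta$ |
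| Polynomial-time learners (assumption of Section IV) | $\gamma^{1-o(1)}/\delta$ |
| All learners | $\gamma^4/\delta^2$, up to logarithms |

### B. Related Work

The closest work is that of Kumar, Ma, and Liang [3], whose model of bounded displacement we adopt. Their error bound for self-training is exponential in the number of stages, and they show that self-training can really behave this way. Wang, Li, and Zhao [4] give a bound that is linear in the number of stages. It contains an additive term proportional to the total distance travelled, so it does not vanish as the samples grow. Saberi *et al.* [5] control the growth by restricting the distributions to a prescribed family. Methods for streams with only initial labels have also been studied empirically [6]. We know of no earlier minimax rate or computational lower bound for the model of [3].

Tracking with immediate labels has a long history; see [1], [7], and recently [8]. The last two measure drift by probability of disagreement or total variation. In our model, consecutive distributions may have disjoint supports.

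Several ingredients come from earlier work. Using the mass near a decision boundary as an unlabeled error rate follows Balcan and Blum [9]. Compression by Perceptron updates follows [10]. Keeping a history for every candidate resembles per-survivor processing [11].

Our lower bounds hide a gap along a secret direction, an idea developed in [12], [13] and applied to agnostic learning in [14], [15]. They also use canonical paths [16] and a Gaussian smoothing argument [17]. The new step is to move two labeled classes slowly into and out of such a hidden configuration, while keeping them exactly separable.

### C. Outline of the Paper

Section II gives the model and the algorithm. Section III states the upper and lower error bounds, and Section IV the computational lower bound. Section V discusses what remains open. All proofs are in the Appendices.

## II. Tracking in Hilbert Space

Let $k$ be a kernel with $k(x,x)\le1$ and reproducing kernel Hilbert space $\mathcal H$. We identify $x$ with $k(x,\cdot)$, so that $f(x)=\langle f,x\rangle$ and $\|x\|\le1$.

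### A. Drifting Sources

A *source* is a random trajectory $(X_t)_{t\ge1}$ together with a label $Y\in\{\pm1\}$. We call one realization a *particle*, and write $P_t$ for the law of $(X_t,Y)$. A source has *parameters* $(\gamma,\delta,\alpha)$ if, for every $t$,

$$\|X_{t+1}-X_t\|\le\delta\quad\text{almost surely},\tag{1}$$

and there is a $g_t\in\mathcal H$ with $\|g_t\|\le1$ and

$$\Pr[Yg_t(X_t)<\gamma]\le\alpha.\tag{2}$$

It is *separable* if $\alpha=0$.

Condition (1) says that each class moves by at most $\delta$ in the Wasserstein-$\infty$ distance. To specify a source, it suffices to give label-preserving couplings of consecutive laws, since these can be joined into a Markov chain. The movement of $g_t$ is unrestricted, and a region of space may change its label over time.

### B. Online Setting

The examples $(x_t,y_t)\sim P_t$ are independent, so the learner cannot follow individual particles. To predict $y_t$, it may use $x_1,\dots,x_t$ and $y_1,\dots,y_{t-\Lambda-1}$. This covers both a constant delay and an outage that has lasted $\Lambda$ steps. The case $\Lambda=0$ is ordinary online learning. We measure performance by

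$$\mathrm{err}_t:=\Pr[\hat y_t\ne y_t].$$

Call a learner *supervised* if its prediction depends only on $x_t$, its own randomness, and the examples whose labels it has received. The Perceptron and the classifiers of [1] are supervised, as is any algorithm that updates only on reported mistakes.

*Proposition 1:* Let $0<\gamma\le1$ and $t>\Lambda\ge\pi\gamma/\delta$. Every supervised learner has $\mathrm{err}_t\ge1/2$ on some source in $\mathbb R^2$ with parameters $(\gamma,\delta,0)$.

### C. General Idea of the Algorithm

Self-training commits to one hypothesis at each stage. We instead choose a whole chain of hypotheses, so that later inputs can overturn an earlier choice.

Take disjoint blocks of times $B_0,\dots,B_S$, each of size $W$, and put $B_{S+1}=\emptyset$. Only $B_0$ is labeled. Fix a margin parameter $\rho\ge0$ and a learning rate $\eta\in(0,1]$, and let $K=\lfloor\eta^{-2}\rfloor$. Let $\Pi$ be the projection onto the unit ball of $\mathcal H$. The candidate set $\mathcal F_j$ consists of all functions obtainable from $0$ by at most $K$ updates

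$$f\leftarrow\Pi(f+\eta\sigma x_i),\qquad i\in B_j\cup B_{j+1},\quad\sigma\in\{\pm1\}.\tag{3}$$

There are at most $(5W)^K$ such sequences of updates.

A labeled example $(x,y)$ is *bad for $f$* if $yf(x)\le\rho$. An input $x$ is *bad for the pair* $(f,f')$ unless some $\sigma\in\{\pm1\}$ satisfies

$$\sigma f(x)>0\quad\text{and}\quad\sigma f'(x)>\rho.\tag{4}$$

In words, the new hypothesis should agree with the old one and restore the margin. Let $c_0(f)$ count the examples of $B_0$ that are bad for $f$. For $j\ge1$, let $c_j(f,f')$ count the inputs of $B_j$ that are bad for $(f,f')$. The algorithm is shown in Fig. 1.

> **Given:** blocks $B_0,\dots,B_S$ and parameters $\rho,\eta$.
>
> 1. Form $\mathcal F_0,\dots,\mathcal F_S$ by (3).
> 2. Choose $f_j\in\mathcal F_j$ to minimize $c_0(f_0)+\sum_{j=1}^Sc_j(f_{j-1},f_j)$.
> 3. Predict $\operatorname{sgn}f_S(x_t)$.

Fig. 1. The margin chain algorithm.

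### D. Computation

Step 2 is a shortest path problem in a layered graph. Dynamic programming solves it with

$$(S+1)(5W)^{2K}\operatorname{poly}(W,K)$$

arithmetic operations and kernel evaluations. The algorithm does not need to know $\alpha$.

## III. Error Bounds for Drifting Sources

### A. Preview

Over about $\gamma/\delta$ steps, a particle moves by a fraction of the margin. Call such a period a stage. On separable data, a Perceptron with immediate labels that restarts at every stage makes $O(\gamma^{-2})$ mistakes per stage [18]. Its average mistake rate is therefore $O(\delta/\gamma^3)$.

We show that each stage without labels adds about $\alpha+\delta/\gamma^3$ to the best possible error. The governing quantity is

$$r:=\Big(1+\frac{\Lambda\delta}{\gamma}\Big)\Big(\alpha+\frac{\delta}{\gamma^3}\Big).\tag{5}$$

### B. Upper Bounds

We first give a bound in terms of blocks.

*Theorem 2:* Let $0\le\rho<\mu\le1$, and let $t$ be a time outside the blocks. Suppose that:

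1. For each $j$ there is a $g_j$ with $\|g_j\|\le1$ and $\Pr[Yg_j(X_i)<\mu]\le\alpha$ for all $i\in B_j$.
2. Almost surely, $\|X_i-X_{i'}\|\le\rho$ whenever $i\in B_j$ and $i'\in B_{j+1}$, and also whenever $i\in B_S$ and $i'=t$.

Then the margin chain algorithm with $\eta=\mu-\rho$ satisfies

$$\mathrm{err}_t\le(S+1)\Big(4\alpha+\frac{6\ln(5W)}{(\mu-\rho)^2W}\Big).\tag{6}$$

If the distribution is constant within each block, this is the setting of [3], with $W$ samples per domain and any shift $\rho$ smaller than the margin. On separable data, a number of samples per domain that is nearly linear in $S$ then gives small error, however far the classes travel.

*Corollary 3:* Let $0<\delta\le\gamma/6$, $\gamma\le1$, and $t>\Lambda+\gamma/(6\delta)$. Take $W=\lfloor\gamma/(6\delta)\rfloor$, $S=\lfloor\Lambda/W\rfloor$, $\rho=\gamma/3$, and $\eta=\gamma/2$. Let the blocks be consecutive, with $B_0$ holding the last $W$ labeled examples. Then, on every source with parameters $(\gamma,\delta,\alpha)$,

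$$\mathrm{err}_t\le\Big(1+\frac{12\Lambda\delta}{\gamma}\Big)\Big(4\alpha+\frac{288\,\delta}{\gamma^3}\ln\frac\gamma\delta\Big).\tag{7}$$

The proofs are in Appendix A.

### C. Lower Bound

*Theorem 4:* There is an absolute constant $c_*>0$ with the following property. Let $0<\gamma\le1/4$, $0<\delta\le\gamma/6$, $0\le\alpha\le1/2$, and $t>\Lambda\ge0$. Every learner, even one that is randomized and computationally unbounded, has

$$\mathrm{err}_t\ge c_*\min\Big\{1,\frac{r}{\ln^7(1/\delta)}\Big\}$$

on some source with parameters $(\gamma,\delta,\alpha)$. The source uses the linear kernel in dimension polynomial in $1/\delta$.

The difficult term is $\Lambda\delta^2/\gamma^4$. To obtain it, we take a small portion of both classes and bring them together until they seem to overlap. They remain separated along a direction that the learner has too few samples to detect. We then pull them apart in an orientation that the learner cannot determine, and repeat with a new portion and a new direction. Appendices B and C give the details.

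## IV. Computational Limits

### A. Preview

For separable data and $\Lambda<W$, the chain has only one member. It can be found in polynomial time by running (3) with the true labels until no example is bad. Thus (7) is attained efficiently for delays up to about $\gamma/\delta$.

We show that this is nearly the limit for efficient learners. The construction is the one just described, applied to the whole population at once. There are now enough samples to identify the hidden direction, but finding it is hard.

### B. Assumptions and Notation

Let $w$ be a uniformly random unit vector in $\mathbb R^n$. In the *continuous learning with errors* (CLWE) problem, one receives polynomially many independent pairs $(v,z)$ with $v\sim N(0,I_n)$. The task is to decide whether

$$z=\sqrt n\,\langle w,v\rangle+e\pmod 1,\qquad e\sim N(0,n^{-4}),\tag{8}$$

or whether $z$ is uniform on $[0,1)$ and independent of $v$.

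*CLWE assumption:* No randomized polynomial-time algorithm distinguishes these cases with inverse polynomial advantage for all large $n$.

Bruna, Regev, Song, and Tang [13] proved that such an algorithm would give polynomial-time quantum algorithms for approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. Their theorem requires a frequency of at least $2\sqrt n$ and a polynomially bounded ratio of frequency to noise. In their normalization, (8) has frequency $\sqrt{2\pi n}$. As is customary, we suppress the rounding of real numbers to polynomially many bits.

### C. Hardness of Tracking

*Theorem 5:* Fix $0<\theta\le1$, $a\ge1$, and $C>0$. Put $\delta=\gamma^a$ and $\Lambda=\lceil\gamma^{1-\theta}/\delta\rceil$. Let $t=t(\gamma)>\Lambda$ be efficiently computable and polynomially bounded in $1/\gamma$. Under the CLWE assumption, no learner with running time polynomial in $1/\gamma$ achieves

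$$\mathrm{err}_t\le\tfrac12-\gamma^{C}$$

for all sufficiently small $\gamma$ and all sources with parameters $(\gamma,\delta,0)$. This holds for the linear kernel in dimension at most $\gamma^{-\theta}$, and even if one classifier has margin $\gamma$ at all times.

The proof is in Appendix D. It is unchanged if polynomially many examples are drawn at each step, so it also applies to the setting of [3].

For example, take $\delta=\gamma^{10}$ and $\Lambda\approx\gamma^{-10}$. Corollary 3 gives error $O(\gamma^6\ln(1/\gamma))$, while efficient learners do essentially no better than guessing.

## V. Discussion

A large margin lets unlabeled inputs carry label information forward in time. In the worst case, the resulting error grows linearly, at the rate (5). Faster growth is therefore not a statistical necessity. Under the CLWE assumption, however, no polynomial-time modification of self-training can achieve linear growth without further restrictions on the data.

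Our upper and lower bounds differ by logarithmic factors, and we have not determined the best running time as a function of $\gamma$. The algorithm is impractical for small margins, and we report no experiments. The results concern independent examples and do not extend to the arbitrary sequences of [1]. It would be useful to find weak conditions on the classes that exclude hidden gaps and permit efficient tracking.

## Appendix A
## Proofs of Proposition 1, Theorem 2, and Corollary 3

*Proof of Proposition 1:* Let $Y$ be a uniform sign and $X_i=Yz_i$, where $z_i$ lies on the circle of radius $\gamma$. In one source, $z_i$ is constant. In the other, it makes a half turn between times $t-\Lambda$ and $t$. The labeled examples and $x_t$ have the same joint law under both sources, but the correct label of $x_t$ is opposite. The two error probabilities sum to one. ∎

*Proof of Theorem 2:* For a fixed chain, let $p_j$ be the probability that a fresh draw from $W^{-1}\sum_{i\in B_j}P_i$ is bad for $f_0$ (if $j=0$) or for $(f_{j-1},f_j)$ (if $j\ge1$).

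*Step 1: The error of a chain is at most $\sum_jp_j$.* Draw a fresh particle and independent uniform times $i_j\in B_j$. With probability at least $1-\sum_jp_j$, the particle is bad at none of these times. On this event, $Yf_0(X_{i_0})>\rho$.

If $Yf_{j-1}(X_{i_{j-1}})>\rho$, then $Yf_{j-1}(X_{i_j})>0$, by the second assumption and $\|f_{j-1}\|\le1$. The sign in (4) must therefore be $Y$, so $Yf_j(X_{i_j})>\rho$. Induction gives $Yf_S(X_{i_S})>\rho$, and hence $Yf_S(X_t)>0$.

*Step 2: Some chain has small cost.* Fix $j$. Impose the requirement $y_if(x_i)>\rho$ for each $i\in B_j$ with $y_ig_j(x_i)\ge\mu$. Impose $y_if(x_i)>0$ for each $i\in B_{j+1}$ with $y_ig_j(x_i)\ge\mu-\rho$. Each example of the two blocks is exempt with probability at most $\alpha$.

Starting at $f=0$, apply (3) with $\sigma=y_i$ whenever a requirement is violated. At such a step, $y_i(g_j-f)(x_i)\ge\eta$, so

$$\|\Pi(f+\eta y_ix_i)-g_j\|^2\le\|f-g_j\|^2-2\eta^2+\eta^2.$$

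Since $\|g_j\|\le1$, the process stops within $K$ updates, at a member of $\mathcal F_j$. In the resulting chain, only exempt examples can be bad. Thus the minimum cost has expectation at most $2(S+1)\alpha W$.

*Step 3: Small cost implies small $p_j$.* Fix $j\ge1$ and two sequences of indices and signs that describe a pair $(f,f')$. Condition on the at most $2K$ examples they mention.

The remaining examples of $B_j$ are independent. The number $Z$ of bad ones has conditional mean $m\ge Wp_j-2K$, and

$$E e^{-Z}\le e^{-(1-1/e)m}\le e^{-m/2}.$$

Since $Z\le c_j$, it follows that $E\exp(Wp_j/2-K-c_j)\le1$.

Sum this inequality over the at most $(5W)^{2K}$ descriptions and apply Jensen's inequality. For the pair selected by the algorithm, we obtain

$$E[Wp_j]\le2E[c_j]+2K+4K\ln(5W)\le2E[c_j]+6K\ln(5W).$$

The same argument applies to $j=0$. Summing over $j$ and using Steps 1 and 2 gives (6). ∎

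*Proof of Corollary 3:* For each block, use the separator (2) of its first time. The first assumption of Theorem 2 then holds with $\mu=5\gamma/6\le\gamma-W\delta$. The times compared in the second assumption differ by less than $2W$, and $2W\delta\le\gamma/3$. Substitute $W\ge\gamma/(12\delta)$ and $5W\le\gamma/\delta$ into (6). ∎

## Appendix B
## Moving Through a Hidden Gap

Fix $w\in\mathbb R^n$ with $1/2\le\|w\|\le2$, and fix $R$ with $3/\sqrt n\le R\le1/4$. Let $\xi$ be uniform on the unit sphere, and put $\tau=\langle w,\xi\rangle$.

The density of $\tau$ is proportional to $(1-\tau^2/\|w\|^2)^{(n-3)/2}$. It is even, nonincreasing in $|\tau|$, and at most $\sqrt n$. Chebyshev's inequality and the usual bound on spherical caps give

$$\Pr[|\tau|>R]\le\min\{1/2,\varepsilon'\},\qquad\varepsilon':=2e^{-nR^2/8}.$$

We call $\xi$ *truncated* when it is conditioned on $|\tau|\le R$, and write $p$ for the resulting density of $\tau$.

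*Lemma 6:* Let $\Omega$ have a unimodal density that is bounded by $M$ and supported in $[0,\Omega_1]$, where $\Omega_1\ge4\sqrt n$. Let $b>0$ satisfy $b(1+2M\Omega_1)\le1/4$. Let $e$ be symmetric and independent of $\Omega$, with $|e|\le b/2$. Define

$$A(u):=\Pr[\operatorname{dist}(\Omega u+e,\mathbb Z)\ge b],\qquad\kappa:=\frac{b}{2\Omega_1}.\tag{9}$$

Then $A$ is even, $\kappa\le R$, and:

1. $A(u)=0$ for $|u|<\kappa$.
2. $A(u')\le2A(u)$ for $0\le u'\le u$.
3. $A(u)\ge1/2$ for $u\ge R$, and $\int pA\ge1/4$.

*Proof:* Evenness follows from the symmetry of $e$. Put $u_0=1/(2\Omega_1)$, so that $\kappa\le u_0\le R$. For $0\le u\le u_0$ we have $\Omega u+e\in[-b/2,(1+b)/2]$, and hence $A(u)=\Pr[\Omega u+e\ge b]$. This is nondecreasing in $u$ and vanishes for $u<\kappa$.

Any unimodal density $\phi$ satisfies $\sum_{j\in\mathbb Z}\phi(x+j)\le1+\sup\phi$. Apply this to $\Omega u+e$ with $e$ fixed. For $u\ge u_0$, it gives

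$$1-A(u)\le2b(1+M/u)\le1/2.$$

This proves everything except the last inequality. Under $p$, we have $\Pr[|\tau|<u_0]\le4u_0\sqrt n\le1/2$, so $\int pA\ge1/4$. ∎

We define three laws of $(\xi,h,Y)$, with $h\in\mathbb R$ and $Y=\operatorname{sgn}(\tau+h)$ in each case.

- The *separated* law $\nu_0$ has $\xi$ truncated and $h=\pm4R$, with an independent uniform sign.
- The *bridge* law $\nu_1$ starts from a truncated $\xi$ and an independent uniform $h\in[-4R,4R]$, and is reweighted by $A(\tau+h)$.
- The *merged* law $\nu_2$ starts from a truncated $\xi$ and $h=0$, and is reweighted by $A(\tau)$.

The next lemma moves from $\nu_0$ to $\nu_2$ while showing almost nothing other than these three laws.

*Lemma 7:* Let $0<s\le R$ and $0<\varepsilon\le1/2$. There are laws $Q_0=\nu_0,Q_1,\dots,Q_N=\nu_2$, with $N=O((R/s)\ln(1/\varepsilon))$, such that:

1. Under every $Q_i$, almost surely $\|\xi\|=1$, $|h|\le4R$, and $Y(\tau+h)\ge\kappa$.
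2. Consecutive laws have a coupling that preserves $Y$ and moves $(\xi,h)$ by at most $3s$.
3. Every $Q_i$ is within total variation distance $\varepsilon$ of a mixture of $\nu_0,\nu_1,\nu_2$.

Both $N$ and the mixture weights depend only on $R$, $s$, and $\varepsilon$.

*Proof:* The three laws are invariant under negating $(\xi,h,Y)$. It therefore suffices to treat them conditionally on $Y=1$, and we keep the same names for the conditional laws. Write

$$\xi=\tau w/\|w\|^2+(1-\tau^2/\|w\|^2)^{1/2}\zeta,$$

where $\zeta$ is uniform on the unit sphere of $w^\perp$ and independent of $(\tau,h)$. We keep $\zeta$ fixed and move in the $(\tau,h)$ plane. Since $|\tau|\le\|w\|/2$, a path of length $s$ in this plane moves $(\xi,h)$ by at most $3s$.

Put $u=\tau+h$. On the region $u>0$, $|h|\le4R$, the law $\nu_1$ has density $p(\tau)A(u)/Z$. Symmetry gives $Z\le4R$. On the strip $2R\le h\le4R$ we have $A(u)\ge1/2$, so $Z\ge R$. The density of $\tau$ is consequently at most $5p$ under $\nu_1$. Under $\nu_2$, it is at most $8pA$.

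*Step 1: Paths.* Let $\nu$ be either $\nu_0$ or $\nu_2$. Independently draw $(\tau_0,h_0)\sim\nu$, $(\tau_1,h_1)\sim\nu_1$, and a uniform $h_*\in[2R,4R]$. Let $\Gamma$ be the polygonal path

$$(\tau_0,h_0)\to(\tau_0,h_*)\to(\tau_1,h_*)\to(\tau_1,h_1).$$

Its length is at most $11R$, and $u\ge\kappa$ along it. Let $O$ be the expectation of its arc length measure. We bound the density of $O$ one segment at a time.

- If $\nu=\nu_0$, the first segment stays in the strip and contributes at most $p(\tau)\le2p(\tau)A(u)$. If $\nu=\nu_2$, it has $\tau>0$ and $h\ge0$, and contributes at most $8p(\tau)A(\tau)\le16p(\tau)A(u)$.
- The second segment stays in the strip. A given $\tau$ lies between $\tau_0$ and $\tau_1$ with probability at most $13\int_{|\tau|}^Rp\le13Rp(\tau)$. Since $h_*$ has density $1/(2R)$, the contribution is at most $13p(\tau)A(u)$.
- In the strip, the third segment contributes at most $5p(\tau)\le10p(\tau)A(u)$. It reaches a height $h<2R$ only if $h_1\le h$. There $u\le3R$, and it contributes at most $p(\tau)Z^{-1}\int_0^uA\le6p(\tau)A(u)$.

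The sum is at most $39p(\tau)A(u)$. Hence, as measures,

$$O\le160R\,\nu_1.\tag{10}$$

*Step 2: Shifting along the paths.* Parametrize $\Gamma$ by arc length on $[0,|\Gamma|]$, and extend it as a constant on either side. The expected image of Lebesgue measure on $[-s,|\Gamma|]$ is $s\nu+O$. For $[0,|\Gamma|+s]$, it is $O+s\nu_1$. Shifting the parameter by $s$ thus transports the first measure to the second along paths of length at most $s$.

Suppose the current law is $v\nu_1+(1-v)\nu$, and put $\beta=\min\{v/(160R),(1-v)/s\}$. By (10), this law dominates $\beta(s\nu+O)$. Transport that part and leave the rest fixed. The new law has the same form, with $v$ replaced by

$$\min\{1,\ v(1+s/(160R))\}.$$

*Step 3: Assembly.* Start from $\nu$. Move a fraction $\varepsilon$ of the mass along $\Gamma$ to its endpoint, in $\lceil11R/s\rceil$ steps. During this time the law stays within $\varepsilon$ of $\nu$, and at the end $v=\varepsilon$. Another $\lceil320(R/s)\ln(1/\varepsilon)\rceil$ applications of Step 2 give $v=1$.

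Use this sequence for $\nu=\nu_0$, followed by the reversed sequence for $\nu=\nu_2$. ∎

The inputs can be sampled without knowing $w$, given suitable auxiliary data. A *planted triple* is $(\xi,\Omega,z)$, where $\xi$ is uniform on the sphere, $\xi,\Omega,e$ are independent, and

$$z=\Omega\langle w,\xi\rangle+e\pmod1.$$

In a *null triple*, $z$ is instead uniform and independent of $(\xi,\Omega)$.

*Lemma 8:* For each $i$ and each integer $L\ge1$, there is an efficient sampler that does not use $w$, reads at most $L$ triples, and outputs $(\xi,h)$.

1. With planted triples, its output is within total variation distance $\varepsilon+L\varepsilon'+(3/4)^L$ of the law of $(\xi,h)$ under $Q_i$.
2. With null triples, $\xi$ is uniform, and $h$ is symmetric and independent of $\xi$.

*Proof:* Choose a component using the weights of Lemma 7. For $\nu_0$, output a uniform $\xi$ and $h=\pm4R$.

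Otherwise, read a triple and propose $h$, uniformly from $[-4R,4R]$ for $\nu_1$ and equal to $0$ for $\nu_2$. Accept if $\operatorname{dist}(z+\Omega h,\mathbb Z)\ge b$. Try at most $L$ times, and output the last proposal if all are rejected.

With planted triples, the acceptance probability given $(\xi,h)$ is $A(\tau+h)$. Replacing the $L$ vectors by truncated ones costs at most $L\varepsilon'$ in total variation. The procedure is then rejection sampling, with success probability at least $1/4$ per attempt. With null triples, acceptance is independent of $(\xi,h)$. ∎

*The source.* Take a uniform sign $c$, a scale $0<\lambda\le1/2$, and $J$ *batches* of particles, each of mass $q\le1/J$. Batch $j$ has its own vector $w_j$ and its own copy of $\mathbb R^n$ within $\mathbb R^{nJ}\oplus\mathbb R^2$. Its inputs are $\lambda(\xi,a_1,a_2)$, where $\xi$ occupies that copy and all batches share the last two coordinates. A batch passes through three phases.

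- While *waiting*, it has law $\nu_0$, with $(a_1,a_2)=(h,0)$.
- While *active*, it runs through $Q_0,\dots,Q_N$ with $(a_1,a_2)=(h,0)$, and then through $Q_N,\dots,Q_0$ with $(a_1,a_2)=(0,ch)$. The two halves fit together because $h=0$ under $Q_N$.
- When *finished*, it has law $\nu_0$, with $(a_1,a_2)=(0,ch)$.

Any remaining mass stays at $\lambda(0,4RY,0)$. The batches are active one after another, during the $2NJ$ steps that end at time $t$. We require $2NJ\le\Lambda$, so that all revealed labels precede these steps.

The speed is at most $3\lambda s$. While batch $j$ is active, the vector $(w_j,1,c)$ has norm at most $3$. It separates that batch by Lemma 7, and it separates all other particles through their last two coordinates. The source therefore has parameters

$$(\lambda\kappa/3,\ 3\lambda s,\ 0).\tag{11}$$

In the *null experiment*, active inputs are generated by Lemma 8 from null triples, and all other batch examples use an untruncated $\xi$. Since $h$ is symmetric and independent of $\xi$, everything the learner sees is independent of $c$. A finished particle has label $c\operatorname{sgn}a_2$. Thus, in the null experiment, every learner errs with probability exactly $1/2$ given that $x_t$ comes from a batch.

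## Appendix C
## Proof of Theorem 4

Write $\ell=\ln(1/\delta)$. We bound the error below by each of the four terms of

$$r=\alpha+\alpha\Lambda\delta/\gamma+\delta/\gamma^3+\Lambda\delta^2/\gamma^4,$$

capped at $1$, up to a constant and a factor $\ell^7$ in the last term. Each construction is a random source, so some fixed source attains at least the average error. If a construction begins before time $1$, we discard its initial part. The vectors $e_0,e_1,\dots$ are orthonormal.

*1) The terms containing $\alpha$.* Mass $\alpha$ at the origin with uniform labels forces error $\alpha/2$. Put $T=\lceil2\gamma/\delta\rceil$. This bound also covers the second term if $\Lambda<2T$.

Otherwise, use the square $[-\gamma,\gamma]^2$. Start the classes, with equal masses, at $\pm(\gamma,\gamma)$. In the first $T$ steps without labels, spread mass $\alpha/4$ uniformly over each side, taking it from the adjacent starting corner.

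Thereafter, slide the mass along the two vertical sides by $2\gamma/T$ per step. Replenish it from the starting corners until they are exhausted, and collect it at the other corners. In a second source, use the horizontal sides instead.

In each source, one coordinate separates all the corner mass with margin $\gamma$. The input laws are identical, but the collected mass has opposite labels in the two sources. By time $t$, that mass is at least $\min\{1/2,\alpha\Lambda/(4T)\}$, and the average error is at least half of it.

*2) The term $\delta/\gamma^3$.* Put $d=\lfloor1/(8\gamma^2)\rfloor$, $T=\lceil3\gamma/\delta\rceil$, and $q=\min\{1/(2d),1/(4T)\}$. For $1\le i\le d$ and $y=\pm1$, place an atom of mass $q$ and label $y$ at $e_i/2+3\gamma ye_0$. Put any remaining mass at $e_0$, with label $1$.

Choose independent uniform signs $c_i$. During the last $T$ steps, move the atom at site $i$ with label $c_i$ to $e_i/2$. The vector $\frac23e_0+2\gamma\sum_ic_ie_i$ has norm at most $1$ and margin $\gamma$ throughout.

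With probability at least $1/2$, site $i$ supplies no example before time $t$ while it is moving. In that case, $c_i$ is independent of the learner's data. Therefore

$$\mathrm{err}_t\ge dq/4=\Omega(\min\{1,\delta/\gamma^3\}).\tag{12}$$

*3) The last term, for small margins.* We need the following fact.

*Lemma 9:* Let $w\sim N(0,I_n/n)$, $e=0$, and $\Omega\ge\Omega_0$. For $m\le n/16$, the total variation distance between $m$ planted triples and $m$ null triples is at most

$$e^{-n/32}+me^{-n/2}+\Big(\sum_{j\in\mathbb Z}e^{-\Omega_0^2j^2/n}\Big)^m-1.$$

*Proof:* Generate the vectors $\xi$ by normalizing the rows of an $m\times n$ standard Gaussian matrix. Its least singular value is below $\sqrt n-\sqrt m-x$ with probability at most $e^{-x^2/2}$ [19]. Each row has norm above $2\sqrt n$ with probability at most $e^{-n/2}$. Taking $x=\sqrt n/4$ shows that, outside an event of probability $e^{-n/32}+me^{-n/2}$, the normalized matrix has least singular value at least $1/4$.

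Condition on such vectors and on the frequencies. The $m$ numbers $\Omega\langle w,\xi\rangle$ are then jointly Gaussian, with covariance at least $\Omega_0^2I/(16n)$. The Fourier coefficient at $\mathbf j\in\mathbb Z^m$ of their law modulo one is at most $\exp(-\Omega_0^2\|\mathbf j\|^2/n)$. Summing over $\mathbf j\ne0$ bounds the deviation of its density from $1$. ∎

Choose a large absolute constant $C_1$, and then a sufficiently large $C_2$. Put

$$n=\big\lfloor(480C_1)^{-2}\ell^{-1}\gamma^{-2}\big\rfloor,$$

and suppose that $n\ge C_2\ell^2$. Use the source of Appendix B with

$$R=C_1\sqrt{\ell/n},\qquad\Omega_1=2C_1\sqrt{\ell n},\qquad b=1/20,\qquad e=0,$$

$$\lambda=1/2,\qquad s=\delta/2,\qquad\varepsilon=\delta^{C_1},\qquad L=\lceil C_1\ell\rceil.$$

Let $\Omega$ be uniform on $[\Omega_1/2,\Omega_1]$. Draw the $w_j$ independently from $N(0,I_n/n)$, conditioned on $1/2\le\|w_j\|\le2$. The hypotheses of Lemmas 6 and 7 hold. By (11), the margin is at least $\gamma$ and the speed is at most $\delta$. Moreover, $N=O(\ell^2\gamma/\delta)$.

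If $\Lambda<2N$, then $\Lambda\delta^2/\gamma^4=O(\ell^2\delta/\gamma^3)$, and (12) suffices. Otherwise, set

$$q=\min\{1,n/(128LN)\},\qquad J=\min\{\lfloor\Lambda/(2N)\rfloor,\lfloor1/q\rfloor\}.$$

To prevent an arbitrarily long past from revealing the $w_j$, start every batch with an untruncated $\xi$. During the $\lceil1/\delta\rceil$ steps before the first activation, move it linearly to a truncated $\xi$, using a coupling that moves only a fraction at most $\varepsilon'$. The coordinate $a_1$ maintains the margin during these steps. Now only $O(LN^2+1/\delta)=O(\delta^{-3})$ examples have laws that depend on the $w_j$.

Condition on $x_t$ coming from a batch. We compare the joint law of the learner's data and $y_t$ with the null experiment, in two steps.

First, use the sampler of Lemma 8 with planted triples for active examples, and an untruncated $\xi$ for the other batch examples. This costs

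$$O(\delta^{-3})\big(\varepsilon+L\varepsilon'+(3/4)^L\big)$$

in total variation. The implied constant is polynomial in $C_1$, and $\varepsilon'=2\delta^{C_1^2/8}$. The cost is therefore at most $1/8$ for large $C_1$.

Second, replace the planted triples by null triples. The number of active examples from a batch is binomial, with mean at most $n/(64L)$. It exceeds $n/(16L)$ with probability $e^{-\Omega(n/L)}$. Otherwise, the batch uses at most $n/16$ triples. Removing the conditioning on $\|w_j\|$ costs $e^{-\Omega(n)}$, and Lemma 9 then costs $O(ne^{-n/32}+n\delta^{C_1^2})$. Since $J=O(\delta^{-2})$ and $C_2\ell^2\le n\le\delta^{-2}$, the sum over all batches is at most $1/8$.

The conditional error is consequently at least $1/4$, and

$$\mathrm{err}_t\ge Jq/4=\Omega\big(\min\{1,\Lambda\delta^2/(\ell^6\gamma^4)\}\big).$$

*4) The last term, for large margins.* It remains to treat $n<C_2\ell^2$, in which case $\gamma^{-2}=O(\ell^3)$. Put $T=\lceil2/\delta\rceil$, $q=1/(2T)$, and $K_0=\lceil\log_2(4T)\rceil$. If $\Lambda<K_0T$, then $\Lambda\delta^2/\gamma^4=O(\ell^{5/2}\delta/\gamma^3)$, and (12) suffices.

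Otherwise, take $J=\min\{\lfloor\Lambda/(K_0T)\rfloor,2T\}$ batches of mass $q$, and a uniform sign $c$. Labels are uniform, and every particle has position $Yz$, where initially $z=e_0$. While labels are missing, move the batches one after another, with $z$ following the path

$$e_0\to\sigma_1e_2\to\sigma_2e_3\to\sigma_3e_2\to\cdots\to ce_1.$$

The path has $K_0$ edges, each taking $T$ steps. Each batch uses fresh uniform signs $\sigma_i$. At every time, a vector $(e_0+ce_1\pm e_2\pm e_3)/2$ has margin $1/2$.

The input law on an edge depends only on the product of the signs at its ends. Any $K_0-1$ of these products are uniform and independent of $c$. Each edge supplies no example with probability at least $1/2$, independently of the other edges.

Thus, with probability at least $1-J2^{-K_0}\ge1/2$, every batch has an unobserved edge. On this event, the learner's data are independent of $c$. Hence

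$$\mathrm{err}_t\ge Jq/4=\Omega(\min\{1,\Lambda\delta^2/\ell\})=\Omega\big(\min\{1,\Lambda\delta^2/(\ell^7\gamma^4)\}\big).$$

Taking the largest of the four bounds proves the theorem. ∎

## Appendix D
## Proof of Theorem 5

Suppose that such a learner exists. For large $n$, put $\gamma=n^{-4/\theta}$. Convert a CLWE sample $(v,z)$ into the triple

$$\xi=v/\|v\|,\qquad\Omega=\sqrt n\,\|v\|,\qquad z.$$

Here $\xi$ is uniform and independent of $\Omega$. Under (8), we have $z=\Omega\langle w,\xi\rangle+e$ modulo one.

Define $A$ in (9) using the laws of $\Omega$ and $e$ conditioned on $\Omega\le2n$ and $|e|\le1/(2n)$. This conditioning changes each triple by $e^{-\Omega(n)}$ in total variation. The density of $\|v\|$ is unimodal and at most $1$, so Lemma 6 applies with

$$\Omega_1=2n,\qquad M=2/\sqrt n,\qquad b=1/n,\qquad\kappa=1/(4n^2).$$

Use the source of Appendix B with $J=q=1$ and

$$R=1/4,\quad\varepsilon=e^{-n},\quad L=n,\quad\lambda=12n^2\gamma,\quad s=\delta/(3\lambda).$$

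For large $n$, we have $\lambda\le1/2$ and $s\le R$. By (11), the source has parameters $(\gamma,\delta,0)$. Its dimension is $n+2\le\gamma^{-\theta}$, and the single classifier $(w,1,c)/\sqrt3$ has margin at least $\gamma$ at all times. Also,

$$2N=O(n^3\gamma/\delta)\le n^4\gamma/\delta\le\Lambda.$$

The distinguisher chooses $c$ and simulates times $1,\dots,t$. It generates the waiting examples and the final example with an untruncated $\xi$, and so knows their labels. It generates the active inputs by Lemma 8. It runs the learner and accepts if $\hat y_t=y_t$. All of this takes time polynomial in $n$.

Under (8), the simulation is within $te^{-\Omega(n)}$ of the true source, for each $w$ and $c$. The acceptance probability is therefore at least $1/2+\gamma^C-te^{-\Omega(n)}$. With uniform $z$, the simulation is the null experiment, and the acceptance probability is exactly $1/2$. The advantage is inverse polynomial in $n$, contradicting the CLWE assumption. ∎
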